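# Existence theorems and sharp degree bounds in semi-algebraic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an arbitrary semi-algebraic function on an arbitrary semi-algebraic set. Using tangencies with large cubes, we construct a finite test set that determines the optimal value and decides boundedness from below, existence of optimal solutions and coercivity. No qualification condition, semi-continuity or closedness is needed. We then obtain best possible bounds for the algebraic degrees of the optimal value and of the limit values at infinity. A further inequality ties the degree of a value at infinity to the rate at which it is approached. It gives a Frank–Wolfe type theorem in every degree.

## 1. Introduction

Whether a finite infimum is attained is a basic question about an optimization problem with an unbounded feasible set.

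In 1956, Frank and Wolfe [7] answered it positively for quadratic functions on polyhedra. Positive answers followed for cubic functions on polyhedra [1], convex polynomial programs [3] and non-degenerate polynomial programs [4].

In 2023, Phạm [14] characterized attainment, boundedness from below and coercivity for polynomial problems through the tangency variety. Lee, Lee and Phạm [12] extended this to lower semi-continuous semi-algebraic functions on closed semi-algebraic sets, under a qualification condition. Their criteria compare the critical values with the limits $\lambda_k$ of the objective along the tangency variety. They give no bounds for these numbers or for the rates of convergence.

Such bounds have been studied separately. In 2009, Nie and Ranestad [13] computed the algebraic degree of a generic polynomial program; it remains an upper bound when the KKT system is zero-dimensional. In 2013, Jeronimo, Perrucci and Tsigaridas [10] bounded the degree and size of the minimum in terms of a common even degree bound, assuming a nonempty compact set of minimizers. In 2024, El Hilany and Tsigaridas [5] treated unattained infima. In $n$ variables their bounds have exponent $n^2$ and require the constraints to define smooth complete intersections; without constraints they obtain degree $O(d^{n-1})$. That order goes back to counts of asymptotic critical values on $\mathbb C^n$ [8, 9]. For general data of degree $d$, quantifier elimination [2] gives $d^{O(n)}$.

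### Contributions

Every semi-algebraic problem amounts to minimizing a polynomial of degree at most $d_0$ on a semi-algebraic set $X\subset\mathbb R^N$. Let $K$ be a field containing the coefficients of the data. Let $\delta_m$ be the largest Nie–Ranestad degree for the given degrees in at most $m$ variables (Section 2.2). We prove the following.

- Criteria of the kind given in [12] hold for all semi-algebraic functions and sets, with a finite test set in place of the critical set and the tangency variety (Theorems 4.1, 4.2, 4.5 and 4.8).
- A finite optimal value, attained or not, has degree at most $\delta_N$ over $K$. Each finite limit $\lambda_k$ at infinity of our test set has degree at most $\delta_{N-1}$. Both bounds are best possible for every choice of degrees. The size bound of [10] also extends, with the same order, to all problems (Theorems 4.3 and 4.4).
- If $\lambda_k$ is approached at the rate $\|x\|^{-a/b}$, with $a,b$ coprime positive integers, then
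$$[K(\lambda_k):K]\,(a+d_0b)\le\delta_N$$
(Lemma 3.5). Equality occurs in every dimension $N\ge2$.
- Hence a lower semi-continuous problem on a closed set has a solution as soon as its optimal value is finite and has degree greater than $\min\{\delta_{N-1},\delta_N/(d_0+1)\}$ (Theorem 4.6). For quadratic functions on polyhedra this threshold is $1/3$, and we recover the theorem of Frank and Wolfe.

The last threshold is asymptotically sharp (Example 5.5); we do not determine the exact one.

The scheme of the criteria comes from [12, 14], and the infinitesimal deformation is a standard technique [2, 10]. Lemma 3.5 is related to the counts along polar-type curves in [8, 9]. What makes our bounds sharp is the use of cubes instead of spheres: faces of a cube are linear and do not raise the degrees.

Section 2 collects the algebraic tools. Section 3 constructs the test set. Section 4 contains the main results, and Section 5 gives examples, including those that prove sharpness.

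## 2. Preliminaries

We write $\|x\|:=\max_j|x_j|$ and $\inf\emptyset=\min\emptyset=+\infty$. The *degree* of a number or point $z$ over a field $k$ is $[k(z):k]$.

### 2.1. Real closed fields

We refer to [2] for semi-algebraic geometry over a real closed field $F$, and use the transfer principle freely. "Connected" means semi-algebraically connected, and $X(F)$ is the extension of a set $X$ to $F$.

Let $F\langle\varepsilon\rangle$ be the real closed field of algebraic Puiseux series in a positive infinitesimal $\varepsilon$. Consider a tower $F'=F\langle\varepsilon_1\rangle\cdots\langle\varepsilon_l\rangle$. Taking constant terms defines an order-preserving ring homomorphism $\lim_F$ from the elements of $F'$ that are bounded over $F$ onto $F$.

**Lemma 2.1** ([2, Proposition 12.43], iterated). *If $D\subset F'^N$ is semi-algebraic, connected and bounded over $F$, then $\lim_F D$ is semi-algebraic and connected.*

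Let $E\subset F'$ be a subfield. Its *residue field* $\operatorname{res}E\subset F$ consists of the limits of its bounded elements. Its *value group* is $E^\times$ modulo the bounded elements with nonzero limit.

**Lemma 2.2.**

(i) *A field generated over a subfield $k\subset F$ by some of the $\varepsilon_i$ has residue field $k$.*

(ii) *Let $E\subset E'\subset F'$ with $[E':E]$ finite, and let $e$ be the index of the value group of $E$ in that of $E'$. Then $e\,[\operatorname{res}E':\operatorname{res}E]\le[E':E]$.*

(iii) *If $u\in F'$ is bounded and $w=\lim_Fu$ is transcendental over $\operatorname{res}E$, then $u$ is transcendental over $E$ and $\operatorname{res}E(u)=(\operatorname{res}E)(w)$.*

*Proof.* Item (i) holds because the ratio of two distinct monomials in the $\varepsilon_i$ is infinitesimal or infinite. Item (ii) is the fundamental inequality of valuation theory [6, Section 3.2]. For (iii), divide a nonzero polynomial over $E$ by a coefficient of largest absolute value. Its value at $u$ then has as limit a nonzero polynomial in $w$ over $\operatorname{res}E$. Both claims follow. ∎

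### 2.2. Generic critical points

Fix positive integers $d_0,\dots,d_s$. For $I\subset\{1,\dots,s\}$ and $m\ge|I|$, put
$$\delta(m,I):=\Big(\prod_{i\in I}d_i\Big)\sum_j\prod_{i\in I\cup\{0\}}(d_i-1)^{j_i},\qquad \delta_m:=\max_{|I|\le m'\le m}\delta(m',I).$$
The sum runs over nonnegative integers $(j_i)_{i\in I\cup\{0\}}$ with total $m-|I|$, and $0^0=1$.

Appending further degrees $d_i=1$ does not change $\delta_m$. In particular:

- If $d_0=d\ge2$ and all other $d_i$ equal $1$, then $\delta_m=(d-1)^m$.
- If all $d_i$ equal $d$, then $\delta(m,I)=\binom mr d^r(d-1)^{m-r}$, where $r=|I|$.

Let $P$ and $G_i$, $i\in I$, be polynomials of degrees $d_0$ and $d_i$ in $m$ variables over a field $k$ of characteristic zero. We call this system *generic* if all its coefficients are algebraically independent over $\mathbb Q$. A *critical point* is a common zero of the $G_i$, over an algebraic closure of $k$, at which $\nabla P$ is a linear combination of the $\nabla G_i$.

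**Lemma 2.3.** *Consider a generic system. If $|I|>m$, the $G_i$ have no common zero. If $|I|\le m$, their gradients are independent at every common zero, and there are exactly $\delta(m,I)$ critical points. Each of these has degree at most $\delta(m,I)$ over $k$.*

*Proof.* For Zariski generic complex coefficients, the first two assertions are [13, Proposition 2.1 and Theorem 2.2], together with the theorems of Bertini and Bézout. They are constructible conditions over $\mathbb Q$, so they hold for algebraically independent coefficients. The last assertion follows because conjugates over $k$ of critical points are critical points. ∎

For the size bounds, suppose that all degrees equal $d\ge2$ and that $r=|I|\le m$. Homogenize $P$ and the $G_i$ with a variable $y_0$, and consider on $\mathbb P^m\times\mathbb P^r$ the $m+r+1$ forms
$$Yy_0^d-P,\qquad G_i\quad(i\in I),\qquad \mu_0\partial_jP-\sum_{i\in I}\mu_i\partial_jG_i\quad(1\le j\le m).\tag{1}$$

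**Lemma 2.4** ([15, Theorem 1.1]; see [10, proof of Proposition 10]). *Forms with the bidegrees in (1) have a resultant. It is an integer polynomial in their coefficients and vanishes exactly when they have a common zero. It is homogeneous of some degree $M_l$ in the $l$-th form, with $\sum_lM_l\le(m+1)\binom mr d^m$. Its coefficients have absolute value at most $\prod_lN_l^{M_l}$, where $N_l$ is the number of monomials of the $l$-th bidegree.*

## 3. Tangencies

Let $f\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $S\subset\mathbb R^n$ be semi-algebraic, with $\operatorname{dom}f\cap S\ne\emptyset$. We replace $(f,S)$ by a polynomial $p$ on a set $X\subset\mathbb R^N$.

- If $f$ is a polynomial, take $N=n$, $X=S$ and $p=f$.
- Otherwise, take $N=n+1$, $X=\{(x,f(x))\mid x\in\operatorname{dom}f\cap S\}$ and $p=x_{n+1}$.

Choose polynomials $g_1,\dots,g_s$ such that $X$ is a union of connected components of the sets
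$$C_\sigma:=\{x\mid\operatorname{sign}g_i(x)=\sigma_i\text{ for all }i\},\qquad\sigma\in\{-1,0,1\}^s.$$
The polynomials in any quantifier-free description of $X$ will do. Let $\deg p\le d_0$ and $\deg g_i\le d_i$, and let $K\subset\mathbb R$ be a field containing all their coefficients.

Let $F\supset\mathbb R$ be real closed and let $t,c\in F$ be positive. Define
$$A(t,c):=\{x\in X(F)\mid \|x\|\le t,\text{ and for each }i\text{ either }g_i(x)=0\text{ or }|g_i(x)|\ge c\},$$
$$A'(t,c):=\{x\in A(t,c)\mid\|x\|=t\}.$$
The part of $A(t,c)$ with sign vector $\sigma$ is a union of connected components of
$$T_\sigma:=\{x\in F^N\mid\|x\|\le t,\ g_i(x)=0\text{ if }\sigma_i=0,\ \sigma_ig_i(x)\ge c\text{ if }\sigma_i\ne0\}.$$
Hence $A(t,c)$ and $A'(t,c)$ are closed and bounded.

Put $\tilde F:=F\langle\eta\rangle\langle\zeta_1\rangle\cdots\langle\zeta_M\rangle$. Define $\tilde p$ and $\tilde g_i$ by adding a separate $\zeta_l$ to the coefficient of every monomial of degree at most $d_0$ in $p$, and at most $d_i$ in $g_i$. For $\kappa\in\{-1,0,1\}^N$ let
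$$L_\kappa:=\{x\mid x_j=\kappa_jt\text{ whenever }\kappa_j\ne0\}.$$
For $I\subset\{1,\dots,s\}$ and $e_i\in\{\pm\eta,\pm(c-\eta)\}$, consider the system
$$\tilde p|_{L_\kappa},\qquad(\tilde g_i-e_i)|_{L_\kappa}\quad(i\in I).\tag{2}$$
It is generic, since each coefficient contains a summand $\zeta_l$ that occurs in no other coefficient.

**Definition 3.1.** A point $z\in A(t,c)$ is a *test point of type $\kappa$* if $z=\lim_F\tilde z$ for a critical point $\tilde z\in\tilde F^N$ of one of the systems (2) on $L_\kappa$.

By Lemma 2.3 there are finitely many test points.

**Lemma 3.2.**

(i) *If $A(t,c)\neq\emptyset$, some test point minimizes $p$ on it. If $A'(t,c)\ne\emptyset$, some test point of nonzero type minimizes $p$ on it.*

(ii) *A test point of type $0$ has degree at most $\delta_N$ over $K(c)$. A test point of nonzero type has norm $t$ and degree at most $\delta_{N-1}$ over $K(t,c)$.*

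*Proof.* (i) Let $x$ be a minimizer, with sign vector $\sigma$. Let $Q$ be the cube $[-t,t]^N$ in the first case, and a facet of this cube containing $x$ in the second. The set
$$\{y\in Q(\tilde F)\mid|\tilde g_i(y)|\le\eta\text{ if }\sigma_i=0,\ \ \sigma_i\tilde g_i(y)\ge c-\eta\text{ if }\sigma_i\ne0\}\tag{3}$$
contains $x$, because the $\zeta_l$ are infinitesimal over $F\langle\eta\rangle$. Let $D$ be its connected component containing $x$. By Lemma 2.1, $\lim_FD$ is a connected subset of $T_\sigma\cap Q$ containing $x$. It therefore lies in $A(t,c)\cap Q$.

Let $\tilde z$ minimize $\tilde p$ on the closed bounded set $D$, and put $z=\lim_F\tilde z$. From $\tilde p(\tilde z)\le\tilde p(x)$ we get $p(z)\le p(x)$, so $z$ is a minimizer.

Let $\kappa$ record the coordinates of $\tilde z$ equal to $\pm t$; in the second case $\kappa\ne0$. Let $I$ and $(e_i)$ record the other constraints of (3) that are active at $\tilde z$. Since $D$ is open in the set (3), $\tilde z$ is a local minimizer of $\tilde p$ on $L_\kappa\cap\{\tilde g_i=e_i,\ i\in I\}$. The constraint gradients on $L_\kappa$ are independent by Lemma 2.3. By Lagrange's rule, $\tilde z$ is a critical point of (2).

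(ii) For $\kappa=0$, the system (2) has $N$ variables and coefficients in $K(c)(\eta,\zeta)$. For $\kappa\ne0$, it has at most $N-1$ variables and coefficients in $K(t,c)(\eta,\zeta)$. Apply Lemma 2.3 to $\tilde z$, and then Lemma 2.2(i) and (ii). The claim on the norm is clear. ∎

From now on, unless stated otherwise, we take
$$F_1:=\mathbb R\langle1/t\rangle,\qquad F:=F_1\langle c\rangle.$$
Thus $F_1$ is the field of germs of semi-algebraic functions as $t\to+\infty$. Let $\Sigma$ be the set of test points of type $0$, and let $\Gamma=\{z_1,\dots,z_q\}$ be the set of those of nonzero type. These finite sets replace the critical set and the tangency variety of [12].

For $z\in\Sigma\cup\Gamma$ put
$$f_z:=\lim\nolimits_{F_1}p(z)\in F_1,\qquad\lambda(z):=\lim_{t\to+\infty}f_z(t)\in\mathbb R\cup\{\pm\infty\}.$$
We abbreviate $f_k:=f_{z_k}$ and $\lambda_k:=\lambda(z_k)$.

**Lemma 3.3.** *For $z\in\Sigma$, the value $\lambda(z)$ is finite and has degree at most $\delta_N$ over $K$.*

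*Proof.* The coordinates of $z$ are algebraic over $\mathbb R(c)$, so they lie in $\mathbb R\langle c\rangle$. An element of this field that is unbounded over $\mathbb R$ exceeds $t$ in absolute value. As $\|z\|\le t$, the point $z$ is bounded over $\mathbb R$, and $\lambda(z)=p(\lim_{\mathbb R}z)$. Now apply Lemma 3.2(ii) and Lemma 2.2(i), (ii). ∎

Define
$$\varphi(t):=\inf\{p(x)\mid x\in X,\ \|x\|\le t\},\qquad\psi(t):=\inf\{p(x)\mid x\in X,\ \|x\|=t\}.$$

**Lemma 3.4.**

(i) *For every $x\in X(F_1)$ with $\|x\|\le t$ there is $z\in\Sigma\cup\Gamma$ with $p(z)\le p(x)$. If $\|x\|=t$, one can take $z\in\Gamma$.*

(ii) *As germs, $\varphi=\min_{z\in\Sigma\cup\Gamma}f_z$ and $\psi=\min_kf_k$.*

*Proof.* (i) Such an $x$ lies in $A(t,c)$, because $c$ is smaller than every positive element of $F_1$. Apply Lemma 3.2(i).

(ii) If $X$ is bounded, then $\Gamma=\emptyset$ and $\psi=+\infty$. Suppose $X$ is unbounded. By transfer, the germ $\psi$ is the infimum of $p$ on $\{x\in X(F_1)\mid\|x\|=t\}$, and it is a lower bound for $p$ on the extension of this set to $F$. The latter gives $f_k\ge\psi$ for all $k$. The former and (i) give $\min_kf_k\le\psi$. The proof for $\varphi$ is the same, for any $X$. ∎

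Let $J:=\{k\mid f_k\text{ is not constant}\}$. For $k\in J$, let $\alpha_k\in\mathbb Q\setminus\{0\}$ be the exponent of the first nonconstant term in the expansion of $f_k$ at $+\infty$. Let $b_k\ge1$ be its denominator, and put $b_k=1$ for $k\notin J$. Note that $\alpha_k\le d_0$. Put $\rho_k:=[K(\lambda_k):K]$ if $\lambda_k$ is finite, and $\rho_k:=1$ otherwise.

The next lemma is the key estimate.

**Lemma 3.5.**

(i) *For every $k$, we have $\rho_kb_k\le\delta_{N-1}$.*

(ii) *For every $k\in J$, we have $\rho_kb_k(d_0-\alpha_k)\le\delta_N$.*

*Proof.* (i) Put $L:=K(t,f_k)\subset F_1$. Lemma 3.2(ii) and Lemma 2.2, applied to $\lim_{F_1}$, give $[L:K(t)]\le\delta_{N-1}$.

Now consider $L$ with respect to $\lim_{\mathbb R}$, and identify its value group with the group of leading exponents of its elements. We claim:

$(*)$ the residue field of $L$ has degree at least $\rho_k$ over $K$, and the value group of $L$ contains $b_k^{-1}\mathbb Z$.

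If $\lambda_k$ is infinite, then $f_k$ has leading exponent $\alpha_k$. If $\lambda_k$ is finite, it lies in the residue field of $L$ and so is algebraic over $K$. Let $h$ be its minimal polynomial. Since $h'(\lambda_k)\ne0$, the element $h(f_k)\in L$ has leading exponent $\alpha_k$ when $k\in J$. As $t\in L$ has exponent $1$, this proves $(*)$.

The field $K(t)$ has residue field $K$ and value group $\mathbb Z$. So (i) follows from Lemma 2.2(ii).

(ii) We may assume $\alpha_k<d_0$. Put
$$w:=\frac{f_k'(t)}{d_0t^{d_0-1}}.$$
This element lies in $L$, because $f_k$ is algebraic over $K(t)$. It has leading exponent $\alpha_k-d_0<0$. Hence $w$ is transcendental over $K$, and $K(w)$ has residue field $K$ and value group $(d_0-\alpha_k)\mathbb Z$. By $(*)$ and Lemma 2.2(ii), it suffices to prove
$$[L:K(w)]\le\delta_N.\tag{4}$$

Let $z_k=\lim_F\tilde z$, where $\tilde z$ is a critical point of a system (2) with $\kappa\ne0$. Substitute $x_j=\kappa_j\tau$ whenever $\kappa_j\ne0$, with a new variable $\tau$, and call the remaining variables $y$. Then $\tilde p$ and $\tilde g_i-e_i$ become a generic system $P(\tau,y)$, $G_i(\tau,y)$ in at most $N$ variables, with coefficients in $\Omega:=K(c,\eta,\zeta)$. The point $\tilde z$ becomes $(t,\tilde y)$. At this point
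$$G_i=0\quad(i\in I),\qquad\nabla_yP=\sum_{i\in I}\mu_i\nabla_yG_i$$
for some $\mu_i$. The field $E:=\Omega(t,\tilde y)$ is finite over $\Omega(t)$.

Let $\partial$ denote termwise differentiation of iterated Puiseux series with respect to $t$. It is a derivation that vanishes on $\Omega$ and satisfies $\partial t=1$, so it maps $E$ into $E$. It preserves boundedness over $F_1$ and commutes with $\lim_{F_1}$.

Put $v:=P(t,\tilde y)$, so that $\lim_{F_1}v=f_k$. Differentiating $G_i(t,\tilde y)=0$ gives $\langle\nabla_yG_i,\partial\tilde y\rangle=-(G_i)_\tau$. Therefore
$$\partial v=P_\tau+\langle\nabla_yP,\partial\tilde y\rangle=P_\tau-\sum_{i\in I}\mu_i(G_i)_\tau.$$
Set $u:=\partial v/(d_0t^{d_0-1})\in E$. The last identity shows that $(t,\tilde y)$ is a critical point, with respect to *all* the variables $(\tau,y)$, of the system
$$P-u\tau^{d_0},\qquad G_i\quad(i\in I).\tag{5}$$

We now take residue fields with respect to $\lim_{F_1}$. We have $\operatorname{res}\Omega=K$ and $\lim_{F_1}u=w$. By Lemma 2.2(iii), $u$ is transcendental over $\Omega$ and $\operatorname{res}\Omega(u)=K(w)$. The system (5) is therefore generic, and Lemma 2.3 gives $[E:\Omega(u)]\le\delta_N$. Since $\operatorname{res}E$ contains $t$ and $f_k$, Lemma 2.2(ii) yields (4). ∎

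**Corollary 3.6.** *If $\lambda_k=\pm\infty$, then*
$$\alpha_k\ge\theta:=\max\Big\{\frac1{\delta_{N-1}},\frac{d_0}{\delta_N+1}\Big\}.$$

*Proof.* Here $b_k\alpha_k\ge1$. Lemma 3.5(i) gives $\alpha_k\ge1/\delta_{N-1}$. Lemma 3.5(ii) gives $d_0/\alpha_k\le1+\delta_N/(b_k\alpha_k)\le1+\delta_N$. ∎

## 4. Results

We keep the notation of Section 3 and study the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in S.\tag{P}$$
Its optimal value is $f^*=\inf_Xp$. Its solutions correspond to the minimizers of $p$ on $X$, and one of these two sets is bounded exactly when the other is.

Put $\lambda_\infty:=\lim_{t\to+\infty}\psi(t)$. If $f$ is bounded from below on $S$, then $\lambda_\infty$ is the lower limit of $f(x)$ as $\|x\|\to\infty$ in $S$. In the setting of [12] it is then the smallest of the tangency limits defined there.

We call (P) *closed* if $S$ is closed and $f$ is lower semi-continuous. In that case every minimizer of $p$ on the closure $\overline X$ belongs to $X$. Closedness is assumed only where stated.

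### 4.1. Boundedness from below

**Theorem 4.1.** *The function $f$ is bounded from below on $S$ exactly when no $\lambda_k$ equals $-\infty$. Otherwise $\psi(t)\le-at^\theta$ for some $a>0$ and all large $t$.*

*Proof.* The polynomial $p$ is bounded on bounded sets. So $f^*=-\infty$ exactly when $\lambda_\infty=-\infty$. Apply Lemma 3.4(ii) and Corollary 3.6. ∎

### 4.2. Optimal values

**Theorem 4.2.** *We have*
$$\lambda_\infty=\min_k\lambda_k,\qquad f^*=\min\Big\{\min_{z\in\Sigma}\lambda(z),\ \min_k\lambda_k\Big\}.$$

*Proof.* Let $t\to+\infty$ in Lemma 3.4(ii), noting that $\varphi(t)\to f^*$. ∎

**Theorem 4.3.** *The following bounds hold for degrees over $K$.*

(i) *If $f^*$ is finite, it has degree at most $\delta_N$.*

(ii) *If $\lambda_\infty$ is finite, it has degree at most $\delta_{N-1}$.*

(iii) *If* (P) *has a solution, it has one of degree at most $\delta_N$.*

(iv) *If the solution set has dimension $l\ge0$, then $f^*$ has degree at most $\delta_{N-l}$.*

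*Proof.* Items (i) and (ii) follow from Theorem 4.2 and Lemmas 3.3 and 3.5(i).

For (iii), choose positive rational numbers $t,c$ such that $A(t,c)$ contains a minimizer of $p$ on $X$. Apply Lemma 3.2 with $F=\mathbb R$.

For (iv), the projection of the solution set to some $l$ coordinates has nonempty interior, so it contains a rational point. Fixing these coordinates at that point gives a pair $(X,p)$ of the same kind in $N-l$ variables, with the same infimum. Apply (i); the case $l=N$ is trivial. ∎

For instance, let $f\colon\mathbb R^n\to\mathbb R$ be continuous and semi-algebraic, with $g(x,f(x))\equiv0$ for a polynomial $g$ of degree $d\ge2$ over $K$. The set $\{(x,y)\mid y>f(x),\ g(x,y)\ne0\}$ is dense in the epigraph and is a union of components of $\{g\ne0\}$. Minimizing $y$ on it shows that a finite infimum of $f$ has degree at most $d(d-1)^n$.

**Theorem 4.4.** *Suppose that $p$ and the $g_i$ have degree at most $d$, where $d\ge2$, and integer coefficients of absolute value at most $H$, where $H\ge1$. Put*
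$$\nu:=\binom{N+d}d,\qquad B:=\big(3(N+1)^2d\,\nu^2H\big)^{(N+1)(2d)^N}.$$
*Each of $f^*$ and $\lambda_\infty$, if finite and nonzero, has absolute value between $1/B$ and $B$.*

*Proof.* We adapt the resultant estimate of [10]. Take $d_0=\dots=d_s=d$. By Theorem 4.2, it suffices to bound a finite value $\lambda(z)$, where $z$ comes from a critical point $\tilde z$ of a system (2). Form (1) for this system, and let $R\in\mathbb Z[t,c,\eta,\zeta][Y]$ be the resultant. It vanishes at $Y=\tilde p(\tilde z)$.

We check that $R\ne0$. A common zero of (1) with $y_0=0$ would be a nontrivial common zero of the leading forms of $P$ and the $G_i$ at which their gradients are dependent. Generic forms have no such zero. At a common zero with $y_0\ne0$, Lemma 2.3 forces $\mu_0\ne0$, so $Y$ is one of the finitely many critical values.

Let $|\cdot|_1$ denote the sum of the absolute values of the coefficients of an integer polynomial in all the variables involved. This norm is submultiplicative. The first $r+1$ forms in (1) have norm at most $\nu(H+1)+2\le3\nu H$. The others have norm at most $3(N+1)d\nu H$. Also $N_l\le(N+1)\nu$. Lemma 2.4 therefore gives
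$$|R|_1\le\prod_l\big(N_l\cdot3(N+1)d\nu H\big)^{M_l}\le B.$$

Among the monomials in $t,c,\eta,\zeta$ that occur in $R$, take the largest in the order of $\tilde F$. Let $R_0\in\mathbb Z[Y]\setminus\{0\}$ be its coefficient. Divide the identity $R(\tilde p(\tilde z))=0$ by this monomial and apply $\lim_{\mathbb R}$. We obtain $R_0(\lambda(z))=0$. Since $|R_0|_1\le B$, every nonzero root of $R_0$ has absolute value in $[1/B,B]$. ∎

### 4.3. Existence of optimal solutions

**Theorem 4.5.** *Suppose that $f^*$ is finite.*

(i) (P) *has a solution exactly when $p(z)=f^*$ for some $z\in\Sigma\cup\Gamma$.*

(ii) *The solution set is nonempty and bounded exactly when $p(z)=f^*$ for some $z\in\Sigma$ and for no $z\in\Gamma$.*

*Proof.* By transfer, $p\ge f^*$ on $X(F)$, and equality holds at some point of $X(F)$ exactly when it holds at some point of $X$. Together with Lemma 3.4(i), this proves (i).

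If the set of minimizers is unbounded, it contains points of every large norm. Its extension to $F_1$ then contains a point of norm $t$, and Lemma 3.4(i) gives $z\in\Gamma$ with $p(z)=f^*$. If the set of minimizers is bounded, its extension to $F$ has the same real bound and so misses $\Gamma$. This proves (ii). ∎

For a closed problem the solution set is closed, so (ii) characterizes when it is nonempty and compact. The next theorem shows that the optimal value alone can force existence.

**Theorem 4.6.** *Let* (P) *be closed, with $f^*$ finite of degree $\rho$ over $K$.*

(i) *If* (P) *has no solution, then $\psi(t)-f^*\sim Ct^{-a/b}$ for some $C>0$ and coprime positive integers $a,b$ satisfying*
$$\rho\,b\le\delta_{N-1},\qquad\rho\,(a+d_0b)\le\delta_N.$$

(ii) *If $\rho>\min\{\delta_{N-1},\ \delta_N/(d_0+1)\}$, then* (P) *has a solution.*

(iii) *If $\rho>\delta_{N-1}$, then the solution set is nonempty and finite, and every minimizing sequence is bounded.*

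*Proof.* (i) The polynomial $p$ has no minimizer on $\overline X$. So minimizing sequences tend to infinity, and $\lambda_\infty=f^*$. For large $t$, the value $\psi(t)$ is taken by $p$ on $\overline X$, and hence $\psi(t)>f^*$. By Lemma 3.4(ii), $\psi=f_k$ for some $k$. Then $k\in J$, $\lambda_k=f^*$ and $\alpha_k<0$. Write $\alpha_k=-a/b$ and apply Lemma 3.5.

(ii) This follows from (i), since $a,b\ge1$.

(iii) Solutions exist by (ii), and they are finite in number by Theorem 4.3(iv). Theorem 4.3(ii) gives $\lambda_\infty\ne f^*$. Hence $\lambda_\infty>f^*$, and minimizing sequences are bounded. ∎

**Corollary 4.7.** *Let $d\ge2$. Let $f$ be a polynomial of degree at most $d$ that is bounded from below on a nonempty polyhedron $S\subset\mathbb R^n$, both defined over $K$. If*
$$[K(f^*):K]>\frac{(d-1)^n}{d+1},$$
*then $f$ attains its infimum on $S$.*

*Proof.* Here $\delta_N=(d-1)^n$. Apply Theorem 4.6(ii). ∎

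For $d=2$ the hypothesis always holds, and this is the Frank–Wolfe theorem. For $d=4$ and $n=2$ the threshold is $9/5$. Thus a rational quartic on a rational polyhedron in the plane attains its infimum whenever that infimum is irrational.

### 4.4. Coercivity

**Theorem 4.8.** *The function $f$ is bounded from below and coercive on $S$ exactly when every $\lambda_k$ equals $+\infty$. In that case $f(x)\ge a\|x\|^\theta$ for some $a>0$ and all $x\in S$ of large norm.*

*Proof.* The property of $f$ in the statement is equivalent to coercivity of $p$ on $X$, that is, to $\lambda_\infty=+\infty$. Apply Lemma 3.4(ii) and Corollary 3.6, using $\|(x,f(x))\|\ge\|x\|$ when $X$ is the graph. ∎

For a closed problem, coercivity already implies boundedness from below.

## 5. Examples

We start with two problems not covered by [12].

**Example 5.1.** Let $f(x,y)=x^2+y^{1/3}$ and $S=\{y=0\}$. The limiting subdifferential of $f$ is empty along $S$. So the critical set and the tangency variety of [12] are empty, and the formula given there would return $+\infty$. Here $X=\{(x,0,x^2)\}$. Every $z\in\Gamma$ has $p(z)=t$, and Lemma 3.2 puts the origin in $\Sigma$. Our criteria give coercivity and an attained value $f^*=0$.

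Next let $S=\mathbb R$, $f(x)=x^2$ for $x\ne0$, and $f(0)=1$. Describe the graph by the polynomials $y-x^2$, $x$ and $y-1$. The least value of $p$ at a test point is $c^2$. Thus $f^*=0$, and it is not attained because $c^2\ne0$.

The sharpness examples have $K=\mathbb Q$ and rest on the following lemma.

**Lemma 5.2.** *Let $m\ge1$, $I=\{1,\dots,r\}$ with $0\le r\le m$, and $\delta(m,I)>0$. Put $Q=[-1,1]^m$. There are rational polynomials $P,G_1,\dots,G_r$ of degrees at most $d_0,\dots,d_r$ such that:*

- *$P$ has a unique minimizer $x^*$ on $Q\cap\{G_1\ge0,\dots,G_r\ge0\}$, and $x^*$ is interior to $Q$;*
- *all $G_i$ vanish at $x^*$, with independent gradients and positive Lagrange multipliers;*
- *$P(x^*)$ has degree $\delta(m,I)$ over $\mathbb Q$.*

*Proof.* If $d_0\ge2$ or $r=m$, start from $G_i=x_i$. Otherwise some $d_i$ with $i\in I$ is at least $2$, say $d_1$; in that case change $G_1$ to $x_1-\sum_{j>r}x_j^2$. In both cases
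$$P=\sum_{i\le r}G_i+\sum_{j>r}x_j^2$$
has degree at most $d_0$, and the first two properties hold with $x^*=0$.

They persist on an open set $U$ of coefficient vectors. Indeed, in the local coordinates $(G_1,\dots,G_r,x_{r+1},\dots,x_m)$, a perturbed $P$ has positive partial derivatives in the first $r$ variables and is strongly convex in the others. By compactness, its minimizers stay near $0$.

Let $\xi$ be the coefficient vector. Let $W$ be the variety of triples $(\xi,x,\mu)$ with $G_i(x)=0$ and $\nabla P(x)=\sum\mu_i\nabla G_i(x)$. Solving for the constant terms of the $G_i$ and the linear coefficients of $P$ shows that $W$ is an affine space over $\mathbb Q$. By Lemma 2.3, its function field has degree $\delta(m,I)$ over $\mathbb Q(\xi)$.

This field is generated over $\mathbb Q(\xi)$ by $v=P(x)$. Indeed, the derivative of $v$ with respect to the coefficient of $x_j$ in $P$ is $x_j$, and $x$ determines $\mu$. So the minimal polynomial of $v$ has degree $\delta(m,I)$. By Hilbert's irreducibility theorem [11, Chapter 9], the rational $\xi$ for which it stays irreducible of this degree are dense in the real topology. Choose such a $\xi$ in $U$. ∎

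**Example 5.3** (the bounds $\delta_N$ and $\delta_{N-1}$ are exact). Fix any degrees and $l\in\{N-1,N\}$. Choose $m\le l$ and $I$ with $\delta(m,I)=\delta_l$; the case $m=0$ is trivial. With the data of Lemma 5.2, minimize $P$ on
$$\{x\in Q\mid G_i(x)\ge0,\ i\in I\}\times\mathbb R^{N-m}.$$
The linear constraints defining $Q$ do not change $\delta_l$, and $f^*$ has degree $\delta_l$. For $l=N-1$, the solution set is unbounded and $\lambda_\infty=f^*$. So the bounds in Theorem 4.3(i)–(iii) and Theorem 4.6(iii) cannot be lowered.

In the remaining examples $N\ge2$ and $m=N-1$. For one constraint $G$ of degree $k$ and an objective $P$ of degree $d>k$, Lemma 5.2 gives a value $P(x^*)$ of degree
$$\rho(d,k)=\frac{k}{d-k}\Big((d-1)^{N-1}-(k-1)^{N-1}\Big).$$

**Example 5.4** (equality in Lemma 3.5(ii)). Let $d=2k+1\ge3$, and take
$$f(x,y)=P(x)+yG(x)^2,\qquad S=Q\times[0,+\infty).$$
Then $\delta_N=(d-1)^N$, and $\psi(t)=\min_Q(P+tG^2)$ for $t>1$.

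We have $P\ge P(x^*)-C|G|$ on $Q$ for some $C$. This holds near $x^*$ because $G$ is a coordinate there, and elsewhere by compactness. Hence $\psi(t)\ge P(x^*)-C^2/(4t)$. On a curve through $x^*$ parametrized by $G$, we have $P=P(x^*)+\mu G+O(G^2)$ with $\mu>0$. Taking $G=-\mu/(2t)$ gives $\psi(t)\le P(x^*)-\mu^2/(4t)+O(t^{-2})$.

So the branch $\psi$ has limit $P(x^*)$ and exponent $-1$. The left side of Lemma 3.5(ii) equals
$$(d+1)\rho(d,k)=(d-1)^N-(d-1)(k-1)^{N-1}\ \ge\ (1-2^{1-N})\,\delta_N.$$
For $d=3$ it equals $\delta_N=2^N$, for every $N\ge2$.

**Example 5.5** (unattained infima of nearly maximal degree). Let $d=2k+2\ge4$, and take
$$f(x,y)=P(x)+C\,(yG(x)-1)^2,\qquad S=Q\times[0,+\infty),$$
with a rational $C>P(x^*)-\min_QP$. If $G(x)\le0$, then $f\ge P(x)+C>P(x^*)$. If $G(x)>0$, then $f\ge P(x)>P(x^*)$. Taking $y=1/G(x)$ and letting $x\to x^*$ with $G(x)>0$ shows that $f^*=P(x^*)$. This infimum is not attained, and its degree is
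$$\rho(d,k)\ \ge\ \Big(1-\frac2d\Big)\big(1-2^{1-N}\big)\frac{(d-1)^N}{d+1}.$$
So the threshold in Corollary 4.7 is sharp up to a factor that tends to $1$ as $N$ and the even degree $d$ tend to infinity.

Finally, let $s\ge1$ and $d_0=\dots=d_s=d\ge3$. Then $\delta_{N-1}=\delta(N-1,I)$ for some $I=\{1,\dots,r\}$ with $r\ge1$. Apply Lemma 5.2 with $d_1$ replaced by $d-1$, and minimize $P$ on the closed set
$$\{(x,y)\in Q\times[0,+\infty)\mid yG_1(x)\ge1,\ G_2(x)\ge0,\dots,G_r(x)\ge0\}.$$
The infimum $P(x^*)$ is not attained, and its degree is at least $\big(\frac{d-2}{d-1}\big)^{N-1}\delta_{N-1}$. So the threshold $\delta_{N-1}$ in Theorem 4.6(ii) is asymptotically sharp for each fixed $N$ as $d\to\infty$.
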